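\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\QMA}{\texttt{QMA}}
\newcommand{\psucc}{\mathbb{P}_{\mathrm{succ}}}
\newcommand{\GapSAT}{\textup{Gap-3SAT}_{\gamma,\Delta}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pur}{pur}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
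\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Telling a Channel That Transmits Qubits Perfectly from an Almost Useless One Is Hard under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Assume the Exponential Time Hypothesis (ETH). We show that, given the Choi matrix of a unital channel on $w$ qubits, no polynomial-time algorithm can tell whether one use of the channel transmits $k$ qubits with zero error, or whether its trace norm contraction coefficient and its regularised classical capacity are both at most $\varepsilon$. This holds for all efficiently computable $k\geq 1$ and all $\varepsilon\leq 1/2$ with $k\log(1/\varepsilon)\leq w/(\log w)^c$, where $c$ is a constant. Under ETH, it follows that guessing at random gives the best constant approximation ratio for sending any fixed number of messages, that every efficiently computable upper bound on the contraction coefficient is close to $1$ on some almost useless channel, and that the unassisted capacities cannot be estimated in polynomial time within $w/(\log w)^{c+1}$ bits. We also prove a version for quantum-classical channels, in which perfect transmission of qubits is replaced by almost perfect transmission of a bit. We do not obtain \NP-hardness.
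\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we are given the complete description of a noisy channel. How much can an efficient algorithm find out about the best way to communicate through it? For classical channels the answer is reassuring. The capacity is the value of a convex program, the best encoding of one bit is found by trying all pairs of inputs, and Barman and Fawzi~\cite{BF} showed that the optimal success probability for any number of messages can be approximated within a factor $1-e^{-1}$.

For quantum channels, Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} showed that a single bit is already a source of hardness. The optimal success probability for one bit is $\frac12+\frac12\eta_{\tr}(\Phi)$, where $\eta_{\tr}(\Phi)$ is the trace norm contraction coefficient of the channel $\Phi$. They proved that it is \NP-hard to approximate $\eta_{\tr}(\Phi)$ within any constant factor above $1/\sqrt2$, and to distinguish $\eta_{\tr}(\Phi)=1$ from $\eta_{\tr}(\Phi)\leq 1-1/\poly(d)$ in dimension $d$. Their first reduction produces small perturbations of the completely depolarising channel, and their second one has an inverse polynomial gap. Both results are therefore compatible with an efficient algorithm that tells good channels from bad ones. One might hope to get such an algorithm from the known computable bounds, such as the quantum Doeblin coefficient~\cite{Hirche,GHNW} or the hierarchies of semidefinite programs in~\cite{BBFS,DFKR,TT}.

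The objective of this paper is to show that, under the Exponential Time Hypothesis (ETH)~\cite{IP,IPZ}, even the coarsest version of this task cannot be done in polynomial time.

\subsection{Main Results}

We consider the following two extreme behaviours of a channel.

\begin{definition}\label{def:main}
Let $\Phi$ be a channel with output dimension $d_B$.
\begin{itemize}
\item $\Phi$ \emph{transmits $k$ qubits perfectly} if there are channels $\mathcal{E}$ and $\mathcal{D}$ such that $\mathcal{D}\circ\Phi\circ\mathcal{E}$ is the identity channel on $k$ qubits.
\item $\Phi$ is \emph{$\varepsilon$-useless} if, for every $n\geq1$ and every input state $\rho$ of $\Phi^{\otimes n}$,
\begin{equation}\label{eq:useless}
d_B^{\,n}\,\tr\bigl(\Phi^{\otimes n}(\rho)^2\bigr)\leq(1+\varepsilon^2)^n .
\end{equation}
\end{itemize}
\end{definition}

A channel that transmits a qubit perfectly has $\eta_{\tr}(\Phi)=1$. The only $0$-useless channel is the completely depolarising one. For $\varepsilon\leq1/2$, an $\varepsilon$-useless channel satisfies
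\begin{equation*}
\eta_{\tr}(\Phi)\leq\varepsilon\qquad\text{and}\qquad C(\Phi)\leq\varepsilon,
\end{equation*}
where $C(\Phi)$ is the classical capacity, with entangled codewords of any length allowed (Proposition~\ref{prop:useless}).

Throughout, a channel on $w$ qubits is given by its Choi matrix, with rational entries. Polynomial time means polynomial in the length of this description, which is exponential in $w$.

\begin{theorem}[Perfect versus useless]\label{thm:main}
Assume ETH. There is a constant $c$ with the following property. Let $k=k(w)\geq1$ be an integer computable in time $2^{O(w)}$, let $\varepsilon=\varepsilon(w)\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:tradeoff}
k\log(1/\varepsilon)\leq\frac{w}{(\log w)^c}
\end{equation}
for all large $w$. Then no polynomial-time algorithm, given a unital channel $\Phi$ on $w$ qubits, distinguishes between the following cases:
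\begin{enumerate}
\item $\Phi$ transmits $k$ qubits perfectly;
\item $\Phi$ is $\varepsilon$-useless.
\end{enumerate}
\end{theorem}

This result is proven in Section~\ref{sec:main}. At one end of the range~\eqref{eq:tradeoff}, $k=1$ and $\varepsilon=d^{-1/(\log\log d)^c}$ is almost polynomially small in the dimension $d=2^w$. At the other end, $\varepsilon$ is constant and $k$ is within a polylogarithmic factor of its largest possible value $w$.

Because the two cases are so far apart, one reduction covers many quantities at once. We write $\psucc(\Phi,\ell)$ for the optimal success probability of sending one of $\ell$ equiprobable messages through one use of $\Phi$. As in~\cite{DFKR}, approximating $f$ within a factor $\alpha\leq1$ means returning a number in $[\alpha f,f]$.

\begin{corollary}[Inapproximability]\label{cor:inapprox}
Assume ETH, let $c$ be as in Theorem~\ref{thm:main}, and fix $\delta>0$. For unital channels on $w$ qubits, no polynomial-time algorithm approximates
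\begin{enumerate}
\item $\eta_{\tr}(\Phi)$ within an additive error $\frac12-\delta$, or within a factor $2^{1-w/(\log w)^c}$;
\item $\psucc(\Phi,\ell)$ within a factor $\frac1\ell+\delta$, for any fixed $\ell\geq2$;
\item $f(\Phi)$ within an additive error $w/(\log w)^{c+1}$, or within a factor $2^{1-w/(\log w)^c}$, where $f\leq C$ is any function such that $f(\Phi)\geq k$ whenever $\Phi$ transmits $k$ qubits perfectly.
\end{enumerate}
\end{corollary}

The constants $\frac12$ and $\frac1\ell$ are optimal, since they are achieved without reading the channel. The third item applies to the Holevo information, the maximal coherent information, the classical, private and quantum capacities, and the zero-error classical and quantum capacities. We also show in Section~\ref{sec:consequences} that, under ETH, every efficiently computable upper bound on $\eta_{\tr}$ is at least $1-\varepsilon$ on some $\varepsilon$-useless channel.

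Our second result concerns quantum-classical channels, i.e., measurements. They cannot transmit qubits, and their classical capacity equals their Holevo information~\cite{ShorEB}, so regularisation plays no role.

\begin{theorem}[Hardness for measurements]\label{thm:qc}
Assume ETH, let $c$ be as in Theorem~\ref{thm:main}, and fix $\varepsilon\in(0,1/2)$. No polynomial-time algorithm, given a quantum-classical channel $\Phi$ with $w$ input qubits, distinguishes between the following cases:
\begin{enumerate}
\item $\eta_{\tr}(\Phi)\geq1-\varepsilon$ and $C(\Phi)\geq w/(\log w)^{c+1}$;
\item $\eta_{\tr}(\Phi)\leq\varepsilon$ and $C(\Phi)\leq\varepsilon$.
\end{enumerate}
\end{theorem}

This contrasts with entanglement-assisted coding over quantum-classical channels, for which Oufkir and Berta~\cite{OB} recover the classical ratio $1-e^{-1}$.

Finally, other choices of parameters in the same reduction give a larger time bound, or a polynomially small $\varepsilon$ under the stronger Gap-ETH~\cite{DinurGap,MR}.

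\begin{theorem}[Other regimes]\label{thm:regimes}
Let $N$ denote the length of the description of a unital channel in dimension $d$.
\begin{enumerate}
\item Assume ETH and fix $k\geq1$ and $\varepsilon\in(0,1/2]$. The two cases of Theorem~\ref{thm:main} cannot be distinguished in time $N^{O((\log N)^{1/6})}$.
\item Assume Gap-ETH. For every $p$ there is $\beta>0$ such that the two cases of Theorem~\ref{thm:main}, with $k=1$ and $\varepsilon=d^{-\beta}$, cannot be distinguished in time $O(N^p)$.
\end{enumerate}
\end{theorem}

The closest earlier result is due to Harrow and Montanaro~\cite{HM}. Building on the short unentangled proofs of Aaronson \emph{et al.}~\cite{ABDFS}, they showed that under ETH the minimum output entropy, regularised or not, cannot be estimated within a constant in polynomial time. Their entropy gap can be raised to roughly $\sqrt w$ bits. It does not force the outputs of the channel to be close to one another, so it gives no bound on the contraction coefficient and does not make the capacity small. Beigi and Shor~\cite{BS} had proved that the Holevo information is \NP-hard to compute with inverse polynomial accuracy. For channels given as circuits, Bhattacharyya, Mehta and Zhao~\cite{BMZ} proved that estimating the quantum capacity is \QMA-hard. Xiao~\cite{Xiao} recently showed that the quantum capacity is uncomputable, and the same has been reported for the classical capacity (see~\cite[Section~2.1]{Marginal}). These uncomputability results rely on unbounded blocklengths. They do not apply to one use of a channel or to channels with additive capacity.

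The proof of Theorem~\ref{thm:main} uses a satisfying assignment as a decryption key. If $u$ is a \emph{real} pure state of a qubit and $Y$ is the Pauli matrix, then $u$ and $Yu$ are orthogonal. A channel that applies $Y^a$ to this qubit therefore reveals the bit $a$, without error, to a receiver who knows $u$. If the qubit is maximally mixed, it reveals nothing. Our channel encrypts its message with the quantum one-time pad~\cite{AMTW} and passes on each bit of the pad in this way. We arrange that a satisfying assignment lets the sender make all these key qubits real and pure. When the formula is far from satisfiable, the key qubits and everything else that the receiver sees are almost maximally mixed, whatever the input.

Several ingredients are borrowed. Assignments are stored in superposition as in~\cite{ABDFS,BT}. Separable tests are repeated by conditioning as in~\cite{HM}. Entropy is turned into maximally mixed qubits by decoupling~\cite{HOW}, which we implement with the sign sketch of~\cite{AMS}. The capacity of a channel that announces its random choices is bounded through the output purity as in~\cite{SS}.

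Our reduction takes subexponential rather than polynomial time, so we do not prove \NP-hardness. For the closely related best separable state problem, \NP-hardness with a constant gap is also open (see~\cite{AHR}).

\section{Notation and basic statements}\label{sec:notation}

All Hilbert spaces are finite dimensional, $[n]=\{1,\dots,n\}$, and $\log$ is in base $2$. We write $\|\cdot\|_p$ for the Schatten norms, $A\preceq B$ when $B-A$ is positive semidefinite, $X,Y,Z$ for the Pauli matrices, and $\omega_K$ for the marginal of a state $\omega$ on a register $K$. A bipartite operator is \emph{separable} if it is a finite sum $\sum_j A_j\otimes A_j'$ with $A_j,A_j'\succeq0$.

For an operator $A$ on a space of dimension $D$, we define its \emph{normalised purity} by
\begin{equation}
\pur(A):=D\,\|A\|_2^2 .
\end{equation}
Thus~\eqref{eq:useless} reads $\pur(\Phi^{\otimes n}(\rho))\leq(1+\varepsilon^2)^n$. The function $\pur$ is convex and unitarily invariant, and it does not change when a maximally mixed state is appended. If $y$ is uniformly distributed over the basis of a classical register, then
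\begin{equation}\label{eq:pur_classical}
\pur\Bigl(\E_y\,\proj{y}\otimes A_y\Bigr)=\E_y\,\pur(A_y).
\end{equation}

The contraction coefficient is
\begin{equation}\label{eq:eta}
\eta_{\tr}(\Phi):=\max_{\rho\neq\sigma}\frac{\|\Phi(\rho)-\Phi(\sigma)\|_1}{\|\rho-\sigma\|_1}=\max_{\rho,\sigma}\frac12\|\Phi(\rho)-\Phi(\sigma)\|_1,
\end{equation}
where $\rho,\sigma$ range over states and the second equality follows from~\cite[Theorem~2]{Ruskai}. The success probability $\psucc(\Phi,\ell)$ is the maximum of $\frac1\ell\sum_{i=1}^\ell\tr(\Lambda_i\Phi(\rho_i))$ over states $\rho_i$ and POVMs $\{\Lambda_i\}$. The classical capacity is $C(\Phi)=\lim_n\frac1n\chi(\Phi^{\otimes n})$, where $\chi$ is the Holevo information~\cite{Holevo,SW}.

We first justify the word ``useless''.

\begin{proposition}\label{prop:useless}
Let $\Phi$ be $\varepsilon$-useless, with $\varepsilon\leq1/2$. Then $\|\Phi(\rho)-I/d_B\|_1\leq\varepsilon$ for every state $\rho$, and
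\begin{equation}
\eta_{\tr}(\Phi)\leq\varepsilon,\qquad \psucc(\Phi,\ell)\leq\frac1\ell+\frac\varepsilon2,\qquad C(\Phi)\leq\log(1+\varepsilon^2)\leq\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\|\Phi(\rho)-I/d_B\|_1^2\leq d_B\|\Phi(\rho)-I/d_B\|_2^2=\pur(\Phi(\rho))-1\leq\varepsilon^2 .
\end{equation*}
The bound on $\eta_{\tr}$ follows from~\eqref{eq:eta} and the triangle inequality. The bound on $\psucc$ follows by averaging $\tr(\Lambda_i\Phi(\rho_i))\leq\tr(\Lambda_i)/d_B+\varepsilon/2$ over $i$. Finally, the von Neumann entropy of a state $\sigma$ is at least $-\log\tr(\sigma^2)$. Every output of $\Phi^{\otimes n}$ therefore has entropy at least $n\log d_B-n\log(1+\varepsilon^2)$, so that $\chi(\Phi^{\otimes n})\leq n\log(1+\varepsilon^2)$.
\end{proof}

We now introduce the problem from which we reduce. Boolean variables take values in $\{\pm1\}$.

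\begin{definition}
An instance of $\GapSAT$ is a formula with $m$ clauses, each a disjunction of at most three literals on distinct variables, in which every variable occurs in at least one and at most $\Delta$ clauses. It is promised to be either satisfiable or \emph{$\gamma$-far from satisfiable}, meaning that every assignment violates at least $\gamma m$ clauses. The task is to decide which.
\end{definition}

ETH states that, for some $\xi>0$, no algorithm solves 3SAT with $n$ variables in time $O(2^{\xi n})$. We only use the following standard consequence.

\begin{theorem}[\cite{IPZ,Dinur,PY}]\label{thm:pcp}
Assume ETH. There are constants $\gamma\in(0,1)$, $\Delta\geq1$ and $a\geq1$ such that $\GapSAT$ cannot be solved in time $2^{O(m/(\log m)^a)}$.
\end{theorem}

Indeed, by the sparsification lemma~\cite{IPZ}, 3SAT with $s$ clauses cannot be solved in time $2^{o(s)}$. Dinur's PCP theorem~\cite{Dinur} creates a constant gap with $s\cdot\poly(\log s)$ clauses, and the number of occurrences can be bounded at the cost of a constant factor~\cite{PY}. We use Gap-ETH~\cite{DinurGap,MR} in the following form: there are constants $\gamma$, $\Delta$ and $\xi>0$ such that $\GapSAT$ cannot be solved in time $O(2^{\xi m})$. Our reductions are deterministic, so the randomised versions of these hypotheses exclude randomised algorithms as well.

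\section{Hardness of distinguishing perfect from useless channels}\label{sec:main}

In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:regimes}. Both follow from the next proposition, which is unconditional. We fix $\gamma\in(0,1)$ and $\Delta\geq 1$, and set $\theta:=\gamma/(18\Delta)$.

\begin{proposition}\label{prop:reduction}
Let $\varphi$ be an instance of $\GapSAT$ with $m$ clauses. Let $q\geq2$ and $k\geq1$ be powers of two, let $\varepsilon\in(0,1/2]$, and let $w$ be an integer, such that
\begin{equation}\label{eq:conditions}
k\ln\frac{150k}{\varepsilon^2}\leq\frac{\theta^2m}{q^5}\qquad\text{and}\qquad w\geq300\,\frac mq\log(kq).
\end{equation}
From $(\varphi,q,k,w)$, one can compute in time $2^{O(w)}\poly(m)$ the rational Choi matrix of a unital channel $\Phi$ on $w$ qubits with the following properties. If $\varphi$ is satisfiable, then $\Phi$ transmits $k$ qubits perfectly. If $\varphi$ is $\gamma$-far from satisfiable, then $\Phi$ is $\varepsilon$-useless.
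\end{proposition}

The reduction has three stages. We first build from $\varphi$ a subspace $W$ whose states have mixed marginals when $\varphi$ is far from satisfiable. We then build from $W$ a channel $\Psi$ that uses these marginals as keys. Finally, we make $\Psi$ unital. We assume~\eqref{eq:conditions} throughout, and write
\begin{equation}
q=2^r,\qquad L:=\lceil 8m/q\rceil,\qquad \kappa:=\frac{\theta}{3q^4}.
\end{equation}
The first condition in~\eqref{eq:conditions} gives $m/q\geq\theta^{-2}\geq\Delta+1$ and $k\leq m/q$. In particular, $k\leq L\leq9m/q$.

\subsection{From the formula to a subspace}

We split the variables into $L$ \emph{blocks} of size at most $q-1$, so that the variables of each clause lie in different blocks. To do so, note that each variable shares a clause with at most $2\Delta$ others. We can thus greedily colour the variables with $2\Delta+1$ colours so that no clause contains two variables of the same colour, and then cut each colour class into blocks. As there are at most $3m$ variables, this yields at most $6m/q+2\Delta+1\leq L$ blocks. We add dummy variables, which occur in no clause, so that there are exactly $L$ blocks of exactly $q-1$ variables. Each block meets at most $\Delta q$ clauses.

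Let $e_0,\dots,e_{q-1}$ be the standard basis of $\C^q$. An assignment $x\in\{\pm1\}^{q-1}$ to one block is represented by the real unit vector
\begin{equation}
v_x:=\frac1{\sqrt q}\Bigl(e_0+\sum_{i=1}^{q-1}x_ie_i\Bigr).
\end{equation}
This uses only $r$ qubits for $q-1$ variables, which is why the reduction is subexponential. The vector $v_x\otimes v_x$ lies in the subspace
\begin{equation}
V:=\Bigl\{\sum_{i,j}A_{ij}\,e_i\otimes e_j\;\Bigm|\;A_{ij}=A_{ji}\text{ and }A_{ii}=A_{00}\text{ for all }i,j\Bigr\}.
\end{equation}
The converse holds in a robust form.

\begin{lemma}\label{lem:rounding}
Let $v\in\C^q$ be a unit vector and $t=\dist(v\otimes v,V)^2$. Then there is $x\in\{\pm1\}^{q-1}$ such that $1-|\langle v_x,v\rangle|^2\leq4qt$.
\end{lemma}

\begin{proof}
We may assume $t\leq1/(4q)$. Let $\alpha_0,\dots,\alpha_{q-1}$ be the coordinates of $v$ and let $\mu=\frac1q\sum_i\alpha_i^2$. After multiplying $v$ by a phase, we have $\mu\geq0$. The point of $V$ closest to $v\otimes v$ is obtained by replacing each diagonal coefficient by $\mu$, so $t=\sum_i|\alpha_i^2-\mu|^2$. Hence
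\begin{equation*}
1=\sum_i|\alpha_i^2|\leq q\mu+\sqrt{qt}\leq q\mu+\frac12,
\end{equation*}
that is, $\mu\geq1/(2q)$. In the product $|\alpha_i^2-\mu|=|\alpha_i-\sqrt\mu|\cdot|\alpha_i+\sqrt\mu|$, the larger factor is at least $\sqrt\mu$. So there are signs $\sigma_i$ with
\begin{equation*}
\sum_i|\alpha_i-\sigma_i\sqrt\mu|^2\leq t/\mu\leq2qt .
\end{equation*}
Put $x_i=\sigma_0\sigma_i$. The vector $(\sigma_i\sqrt\mu)_i$ is a multiple of $v_x$, and the squared distance from $v$ to the line $\C v_x$ is $1-|\langle v_x,v\rangle|^2$.
\end{proof}

To each block $b\in[L]$ we attach two registers $E_b$ and $K_b$, both copies of $\C^q$. To each clause $\Gamma$ we attach a projector $Q_\Gamma$ as follows. Suppose that a literal of $\Gamma$ involves the $i$-th variable of block $b$ and is false when this variable equals $\sigma\in\{\pm1\}$. This literal contributes the projector onto $(e_0+\sigma e_i)/\sqrt2$ on $K_b$, and $Q_\Gamma$ is the tensor product of these contributions. The squared overlap of $(e_0+\sigma e_i)/\sqrt2$ with $v_x$ is $0$ if the literal is true and $2/q$ if it is false. Thus, for an assignment $(x_b)_{b\in[L]}$ and the product vector $\nu=\bigotimes_bv_{x_b}$ over the blocks of $\Gamma$,
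\begin{equation}\label{eq:clause}
Q_\Gamma\nu=0\ \text{ if $\Gamma$ is satisfied},\qquad\langle\nu,Q_\Gamma\nu\rangle\geq8/q^3\ \text{ if $\Gamma$ is violated}.
\end{equation}

\begin{definition}\label{def:W}
For $U\subseteq[L]$, let $W_U$ be the space of vectors on the registers $(E_bK_b)_{b\in U}$ that are fixed by the projector onto $V$ on $E_bK_b$ for every $b\in U$, and are annihilated by $Q_\Gamma$ for every clause $\Gamma$ whose blocks all lie in $U$. We set $W:=W_{[L]}$.
\end{definition}

By~\eqref{eq:clause}, every satisfying assignment $x=(x_b)_b$ gives a vector
\begin{equation}\label{eq:honest}
\psi_x:=\bigotimes_{b\in[L]}v_{x_b}\otimes v_{x_b}\in W .
\end{equation}
The space $W$ may be non-zero even when $\varphi$ is far from satisfiable. In that case, however, its states have mixed marginals, and this remains true after a few blocks have been removed.

\begin{lemma}[From $\varphi$ to mixed blocks]\label{lem:mixed}
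Let $\varphi$ be $\gamma$-far from satisfiable, let $U\subseteq[L]$ with $L-|U|\leq\theta L$, and let $\omega$ be a state supported on $W_U$. Then
\begin{equation}
\frac1{|U|}\sum_{b\in U}\|\omega_{K_b}\|_\infty\leq1-2\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Fix $b\in U$. Write $\|\omega_{K_b}\|_\infty=1-s_b$ and let $v$ be a unit eigenvector for this eigenvalue. The marginal $\omega_{E_bK_b}$ is supported on $V$, which lies in the symmetric subspace, so $\omega_{E_b}=\omega_{K_b}$. By the union bound for commuting projectors,
\begin{equation*}
\langle v\otimes v,\,\omega_{E_bK_b}\,v\otimes v\rangle\geq1-2s_b .
\end{equation*}
As $\omega_{E_bK_b}$ is dominated by the projector onto $V$, we get $\dist(v\otimes v,V)^2\leq2s_b$. Lemma~\ref{lem:rounding} then gives an assignment $x_b$ to the block with $|\langle v_{x_b},v\rangle|^2\geq1-8qs_b$. Since $\omega_{K_b}\succeq(1-s_b)vv^*$,
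\begin{equation}\label{eq:block_fidelity}
\langle v_{x_b},\omega_{K_b}v_{x_b}\rangle\geq1-s_b-8qs_b\geq1-9qs_b .
\end{equation}

We assign the variables outside $U$ arbitrarily. The resulting assignment violates at least $\gamma m$ clauses. The blocks outside $U$ meet at most $\theta L\cdot\Delta q\leq9\theta\Delta m=\gamma m/2$ clauses. Hence at least $\gamma m/2$ violated clauses have all their blocks in $U$.

Let $\Gamma$ be such a clause, $\omega_\Gamma$ the marginal of $\omega$ on the registers $K_b$ of its blocks, and $\nu$ the product of the corresponding vectors $v_{x_b}$. By the definition of $W_U$, we have $\omega_\Gamma\preceq I-Q_\Gamma$. Using the union bound with~\eqref{eq:block_fidelity}, and then~\eqref{eq:clause},
\begin{equation*}
1-9q\sum_{b\text{ meets }\Gamma}s_b\leq\langle\nu,\omega_\Gamma\nu\rangle\leq1-\frac8{q^3}.
\end{equation*}
We sum over these clauses. Each block is counted at most $\Delta q$ times, so $9\Delta q^2\sum_{b\in U}s_b\geq4\gamma m/q^3$. Finally, $|U|\leq9m/q$ gives
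\begin{equation*}
\frac1{|U|}\sum_{b\in U}s_b\geq\frac{4\gamma}{81\Delta q^4}=\frac{8\theta}{9q^4}\geq2\kappa .\qedhere
\end{equation*}
\end{proof}

The next step shows that this small amount of mixedness adds up over randomly chosen blocks, even for states that are entangled across many copies of $W$.

\begin{lemma}[From mixed blocks to mixed subsets]\label{lem:subsets}
Let $\varphi$ be $\gamma$-far from satisfiable, let $\omega$ be a state supported on $W^{\otimes n}$, and let $\pi_1,\dots,\pi_n\in[0,1/2]$. Let $S$ be a random set of blocks that contains each block of the $i$-th copy independently with probability $\pi_i$, and let $K_S$ consist of the registers $K_b$ of these blocks. Then
\begin{equation}
\E_S\,\tr(\omega_{K_S}^2)\leq\exp\Bigl(-2\theta\kappa L\sum_{i=1}^n\pi_i\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We introduce a second, primed, replica of all registers. Separability will always refer to the cut between the two replicas. Let $F_b$ be the swap of $K_b$ and $K_b'$, and let $\Sigma_b=(I+F_b)/2$ be the projector onto their symmetric subspace. This projector is separable, because it is proportional to the average of $vv^*\otimes vv^*$ over unit vectors $v$. For $\pi\in[0,1/2]$, let
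\begin{equation}\label{eq:T}
T_\pi:=\prod_{b\in[L]}\bigl((1-\pi)I+\pi F_b\bigr)=\prod_{b\in[L]}\bigl((1-2\pi)I+2\pi\Sigma_b\bigr).
\end{equation}
The second expression shows that $T_\pi$ is separable. We first prove that, for all states $\sigma,\sigma'$ supported on $W$,
\begin{equation}\label{eq:one_copy}
\tr\bigl(T_\pi(\sigma\otimes\sigma')\bigr)\leq e^{-2\theta\kappa L\pi}.
\end{equation}

For $R\subseteq[L]$ write $\Sigma_R=\prod_{b\in R}\Sigma_b$. Let $p_j$ be the average of $\tr(\Sigma_R(\sigma\otimes\sigma'))$ over the sets $R$ of size $j$. Then $p_0=1$, and $p_j$ is non-increasing because the $\Sigma_b$ are commuting projectors. We claim that
\begin{equation}\label{eq:step}
p_{j+1}\leq(1-\kappa)p_j\qquad\text{for all } j\leq\theta L .
\end{equation}
Fix $R$ of size $j$, let $U=[L]\setminus R$, and write $\Sigma_R=\sum_\alpha A_\alpha\otimes A_\alpha'$ with positive operators on $K_R$ and $K_R'$. Let $\sigma_\alpha$ be obtained from $A_\alpha\sigma$ by tracing out both registers of every block in $R$, and define $\sigma_\alpha'$ in the same way. The operator $\sigma_\alpha$ is positive and is dominated by a multiple of the marginal of $\sigma$ on $U$. It is therefore supported on $W_U$, and Lemma~\ref{lem:mixed} applies to it after normalisation. For $b\in U$,
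\begin{equation*}
\tr\bigl(\Sigma_b(\sigma_\alpha\otimes\sigma_\alpha')\bigr)
=\frac12\Bigl(\tr\sigma_\alpha\,\tr\sigma_\alpha'+\tr\bigl((\sigma_\alpha)_{K_b}(\sigma_\alpha')_{K_b'}\bigr)\Bigr)
\leq\frac12\Bigl(\tr\sigma_\alpha+\|(\sigma_\alpha)_{K_b}\|_\infty\Bigr)\tr\sigma_\alpha' .
\end{equation*}
By Lemma~\ref{lem:mixed}, the average of the right-hand side over $b\in U$ is at most $(1-\kappa)\tr\sigma_\alpha\,\tr\sigma_\alpha'$. Summing over $\alpha$ gives
\begin{equation*}
\E_{b\in U}\,\tr\bigl(\Sigma_{R\cup\{b\}}(\sigma\otimes\sigma')\bigr)\leq(1-\kappa)\tr\bigl(\Sigma_R(\sigma\otimes\sigma')\bigr),
\end{equation*}
and averaging over $R$ proves~\eqref{eq:step}.

For every $j\leq L$ we have $\theta j\leq\min\{j,\theta L\}$, so $p_j\leq(1-\kappa)^{\theta j}\leq(1-\theta\kappa)^j$. By~\eqref{eq:T}, the left-hand side of~\eqref{eq:one_copy} is the mean of $p_j$ when $j$ is binomial with parameters $L$ and $2\pi$. It is thus at most $(1-2\pi\theta\kappa)^L$, which proves~\eqref{eq:one_copy}.

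We now turn to $n$ copies. The purity of a marginal is the expectation of the corresponding swap, so the first expression in~\eqref{eq:T} gives
\begin{equation*}
\E_S\,\tr(\omega_{K_S}^2)=\tr\bigl((T_{\pi_1}\otimes\dots\otimes T_{\pi_n})(\omega\otimes\omega)\bigr).
\end{equation*}
Write the separable operator $T_{\pi_1}\otimes\dots\otimes T_{\pi_{n-1}}$ as $\sum_\alpha A_\alpha\otimes A_\alpha'$. As before, tracing out the first $n-1$ copies from $A_\alpha\omega$ and $A_\alpha'\omega$ leaves positive operators supported on $W$. Applying~\eqref{eq:one_copy} to each of these pairs, we can replace $T_{\pi_n}$ by the scalar $e^{-2\theta\kappa L\pi_n}$ to get an upper bound. The lemma follows by induction on $n$.
\end{proof}

\subsection{From the subspace to a channel}

We need a channel that compresses a large register to one qubit and a classical record. It should map every state of small purity close to the maximally mixed state. It should also map every real pure state to a qubit that is real and pure given the record.

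\begin{lemma}[From a mixed register to a key qubit]\label{lem:sketch}
For every $s\geq0$, there are matrices $R_y\in\{\pm1\}^{2\times2^s}$, indexed by $y\in\{0,1\}^{2s+4}$ and computable in time $2^{O(s)}$, such that
\begin{equation}\label{eq:sketch}
\cS(A):=\E_y\,\proj{y}\otimes\tfrac12R_yAR_y^T
\end{equation}
is a channel. Let $\cS_0(A)$ be $\tr(A)$ times the maximally mixed state of the output, and let $\cS_1=\cS-\cS_0$. Then $\pur(\cS_1(A))\leq3\|A\|_2^2$ for every complex matrix $A$.
\end{lemma}

\begin{proof}
We choose the $2^{s+1}$ entries of $R_y$ to be $4$-wise independent uniform signs. By the construction of~\cite{ABI}, we can index the entries by distinct non-zero elements $z\in\F_{2^{s+2}}$ and use the signs $(-1)^{\mathrm{Tr}(y_1z+y_2z^3)}$, where $y=(y_1,y_2)\in\F_{2^{s+2}}^2$ and $\mathrm{Tr}$ is the field trace to $\F_2$. Then $\E_yR_y^TR_y=2I$, so $\cS$ is trace preserving.

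Let $\zeta$ and $\zeta'$ be the two rows of $R_y$. As in~\cite{AMS}, $4$-wise independence gives
\begin{equation*}
\E\Bigl|\sum_{i,j}\zeta_iA_{ij}\zeta_j-\tr A\Bigr|^2=\sum_{i<j}|A_{ij}+A_{ji}|^2\leq2\|A\|_2^2,
\qquad
\E\Bigl|\sum_{i,j}\zeta_iA_{ij}\zeta_j'\Bigr|^2=\|A\|_2^2,
\end{equation*}
and the same holds with the rows exchanged. Therefore, by~\eqref{eq:pur_classical},
\begin{equation*}
\pur(\cS_1(A))=\frac12\,\E_y\bigl\|R_yAR_y^T-\tr(A)I\bigr\|_2^2\leq\frac12(2+2+1+1)\|A\|_2^2 .\qedhere
\end{equation*}
\end{proof}

We call $\cS$ the \emph{sketch} and $y$ its \emph{record}. The encryption is performed by the following channel on two key qubits and one message qubit:
\begin{equation}\label{eq:lock}
\cL(A):=\frac14\sum_{a,a'\in\{0,1\}}U_{a,a'}\,A\,U_{a,a'}^*,\qquad U_{a,a'}:=Y^a\otimes Y^{a'}\otimes X^aZ^{a'}.
\end{equation}
Being a mixture of unitary conjugations, $\cL$ does not increase the norm $\|\cdot\|_2$, also when it acts on part of a larger system. Moreover,
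\begin{equation}\label{eq:pad}
\cL(I\otimes I\otimes P)=0\qquad\text{whenever }\tr P=0 .
\end{equation}

We can now define the channel. Suppose that $W\neq\{0\}$, and let $P_W$ be the projector onto $W$.

\begin{definition}\label{def:Psi}
The channel $\Psi$ takes as input the registers $(E_bK_b)_{b\in[L]}$ and $k$ message qubits $M_1,\dots,M_k$. It acts as follows.
\begin{enumerate}
\item Measure $\{P_W,I-P_W\}$. On the second outcome, replace the state of $(E_bK_b)_b$ by $P_W/\dim W$. Discard the outcome.
\item Choose a uniformly random labelling $\tau:[L]\to[4k]$. Discard all the $E_b$, and all the $K_b$ with $\tau(b)>2k$.
\item For each $j\in[2k]$, apply the sketch jointly to the $r|\tau^{-1}(j)|$ qubits of the registers $K_b$ with $\tau(b)=j$. This produces a record $y_j$ and a key qubit $G_j$.
\item For each $i\in[k]$, apply $\cL$ to $G_{2i-1}G_{2i}M_i$.
\item Output $\tau$, the string $y_1\cdots y_{2k}$ padded with uniformly random bits to length $2rL+8k$, and the $3k$ qubits.
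\end{enumerate}
\end{definition}

The records have total length at most $2rL+8k$, and $\tau$ determines where each of them ends. The numbers of input and output qubits of $\Psi$ are
\begin{equation}\label{eq:sizes}
w_A=2rL+k,\qquad w_B=L\log(4k)+2rL+11k .
\end{equation}

\begin{lemma}[Completeness]\label{lem:completeness}
If $\varphi$ is satisfiable, then $\Psi$ transmits $k$ qubits perfectly.
\end{lemma}

\begin{proof}
Fix a satisfying assignment $x$. The encoder puts its $k$ qubits in $M_1,\dots,M_k$ and prepares the vector $\psi_x$ of~\eqref{eq:honest} on the other registers. Step~1 leaves this state unchanged. As $\psi_x$ is a product vector, the distribution of $(\tau,y_1,\dots,y_{2k})$ does not depend on the message. Conditioned on any value of positive probability, the key qubits after Step~3 are in a product state $u_1\otimes\dots\otimes u_{2k}$, where $u_j$ is the normalisation of
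\begin{equation}\label{eq:key}
R_{y_j}\bigotimes_{b:\,\tau(b)=j}v_{x_b}\in\mathbb{R}^2 .
\end{equation}
The decoder reads $\tau$ and the records, and hence knows every $u_j$. Since $u_j$ is real and $Y^T=-Y$, we have $\langle u_j,Yu_j\rangle=0$. Measuring $G_j$ in the orthonormal basis $\{u_j,Yu_j\}$ thus reveals with certainty whether $Y$ was applied to it in Step~4. The decoder learns in this way which Pauli operator acted on each $M_i$, and undoes it.
\end{proof}

\begin{lemma}[Soundness]\label{lem:soundness}
If $\varphi$ is $\gamma$-far from satisfiable, then $\Psi$ is $\varepsilon$-useless.
\end{lemma}

\begin{proof}
Let $\rho$ be an input of $\Psi^{\otimes n}$, and let $\omega$ be the state after Step~1 has been applied in every copy. The marginal of $\omega$ on the blocks is supported on $W^{\otimes n}$. We number the message qubits of all copies by $[kn]$ and the key qubits by $[2kn]$, so that message $i$ uses keys $2i-1$ and $2i$.

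Fix the $n$ labellings, and denote them collectively by $\tau$. For $J\subseteq[2kn]$, let $K(J)$ consist of the registers $K_b$ that are fed to the sketches with index in $J$. Let $\Xi_\tau$ be the joint state of the records, the key qubits and the message qubits after Step~3. The labellings and the padding bits are uniformly distributed, so~\eqref{eq:pur_classical} gives
\begin{equation}\label{eq:average}
\pur\bigl(\Psi^{\otimes n}(\rho)\bigr)=\E_\tau\,\pur\bigl(\cL^{\otimes kn}(\Xi_\tau)\bigr).
\end{equation}

We write each sketch as $\cS_0+\cS_1$. We write the identity channel on each message qubit as $\cT_0+\cT_1$, where $\cT_0(A)=\tr(A)I/2$. Note that $\pur(\cT_1(A))\leq2\|A\|_2^2$. Expanding the tensor product, we get
\begin{equation*}
\Xi_\tau=\sum_{J\subseteq[2kn]}\ \sum_{H\subseteq[kn]}\Xi_{J,H},
\end{equation*}
where $\Xi_{J,H}$ is the tensor product of $(\cS_1^{\otimes J}\otimes\cT_1^{\otimes H})(\omega_{K(J)M_H})$ with maximally mixed states on all other factors. The ranges of $\cS_0$ and $\cT_0$ consist of multiples of the identity, and those of $\cS_1$ and $\cT_1$ consist of traceless operators. The terms $\Xi_{J,H}$ are therefore pairwise orthogonal for the Hilbert--Schmidt inner product.

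Call $(J,H)$ \emph{admissible} if $J$ meets $\{2i-1,2i\}$ for every $i\in H$. By~\eqref{eq:pad}, the map $\cL^{\otimes kn}$ annihilates every term that is not admissible. It does not increase the norm of the sum of the remaining terms, so
\begin{equation}\label{eq:admissible}
\pur\bigl(\cL^{\otimes kn}(\Xi_\tau)\bigr)\leq\sum_{(J,H)\text{ admissible}}\pur(\Xi_{J,H}).
\end{equation}

We now bound each term. The maps $\cS_1$ and $\cT_1$ act between Hilbert spaces of operators, and norms of such maps are multiplicative under tensor products. Hence, by Lemma~\ref{lem:sketch},
\begin{equation*}
\pur(\Xi_{J,H})\leq3^{|J|}2^{|H|}\tr\bigl(\omega_{K(J)M_H}^2\bigr)\overset{(a)}{\leq}3^{|J|}4^{|H|}\tr\bigl(\omega_{K(J)}^2\bigr).
\end{equation*}
Here $(a)$ uses $\omega_{K(J)M_H}\preceq2^{|H|}\,\omega_{K(J)}\otimes I$. This holds because $\omega_{K(J)}\otimes I/2^{|H|}$ is the average of the $4^{|H|}$ conjugates of $\omega_{K(J)M_H}$ by Pauli operators on $M_H$.

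Suppose that $J$ contains $t_i$ keys of the $i$-th copy. When $\tau$ is random, each block of that copy belongs to $K(J)$ independently with probability $t_i/(4k)\leq1/2$. Since $\omega$ does not depend on $\tau$, Lemma~\ref{lem:subsets} gives
\begin{equation*}
\E_\tau\,\tr\bigl(\omega_{K(J)}^2\bigr)\leq h^{|J|},\qquad h:=\exp\Bigl(-\frac{\theta\kappa L}{2k}\Bigr).
\end{equation*}
We insert these bounds into~\eqref{eq:average} and~\eqref{eq:admissible}. The sum over admissible pairs factorises over the message qubits:
\begin{equation*}
\pur\bigl(\Psi^{\otimes n}(\rho)\bigr)\leq\sum_{(J,H)\text{ admissible}}(3h)^{|J|}4^{|H|}=\bigl(1+5(6h+9h^2)\bigr)^{kn}\leq(1+75h)^{kn}.
\end{equation*}
Finally, $L\geq8m/q$ gives $\theta\kappa L/2\geq\theta^2m/q^5$, so the first condition in~\eqref{eq:conditions} yields $150kh\leq\varepsilon^2$. Thus $(1+75h)^k\leq e^{\varepsilon^2/2}\leq1+\varepsilon^2$.
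\end{proof}

\subsection{Completing the reduction}

It remains to make the channel unital. For this we let an extra input choose a Pauli operator on the output, a standard device~\cite{ShorEq,Fukuda}.

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
If $W=\{0\}$, then $\varphi$ is not satisfiable by~\eqref{eq:honest}, and we return the completely depolarising channel. Otherwise, let $\Psi$ be as in Definition~\ref{def:Psi}. By~\eqref{eq:sizes} and $k\leq L\leq9m/q$,
\begin{equation*}
w_A+2w_B\leq L\,(6r+2\log k+27)\leq33L\log(kq)\leq w .
\end{equation*}
The channel $\Phi$ measures its first $2w_B$ input qubits in the computational basis, and reads the outcome as a Pauli operator on $w_B$ qubits. It applies $\Psi$ to the next $w_A$ qubits and discards the rest. It then conjugates the output of $\Psi$ by the Pauli operator and appends $w-w_B$ maximally mixed qubits.

On the maximally mixed input, the Pauli operator is uniformly random and independent of the input of $\Psi$. The output is then maximally mixed, so $\Phi$ is unital. If $\varphi$ is satisfiable, the encoder selects the identity as the Pauli operator, and Lemma~\ref{lem:completeness} applies. In general, every output of $\Phi^{\otimes n}$ is, apart from the appended qubits, a mixture of unitary conjugates of outputs of $\Psi^{\otimes n}$. If $\varphi$ is $\gamma$-far from satisfiable, Lemma~\ref{lem:soundness} and the convexity of $\pur$ therefore show that $\Phi$ is $\varepsilon$-useless. The computation of the Choi matrix is described in Appendix~\ref{app:details}.
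\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma,\Delta,a$ be as in Theorem~\ref{thm:pcp}, and set $c=4a+7$. Given an instance of $\GapSAT$ with $m$ clauses, $m$ large, let
\begin{equation*}
w=\Bigl\lceil\frac{600\,m}{(\log m)^a}\Bigr\rceil .
\end{equation*}
Let $q$ be the least power of two that is at least $(\log m)^{a+1}$, and let $k'$ be the least power of two that is at least $k(w)$. We check~\eqref{eq:conditions} for $(q,k',\varepsilon(w),w)$. For large $m$ we have $k'q\leq m^2$, which gives the second condition. For the first one, we use $\log(1/\varepsilon)\geq1$ and~\eqref{eq:tradeoff}:
\begin{equation*}
k'\ln\frac{150k'}{\varepsilon^2}=O\bigl(k\log(1/\varepsilon)\log m\bigr)=O\Bigl(\frac{m}{(\log m)^{a+c-1}}\Bigr)=O\Bigl(\frac{m}{(\log m)^{5a+6}}\Bigr),
\end{equation*}
whereas $\theta^2m/q^5=\Omega(m/(\log m)^{5a+5})$.

Proposition~\ref{prop:reduction} thus produces, in time $2^{O(w)}$, a channel that is in the first case of the theorem if the formula is satisfiable, and in the second case if it is $\gamma$-far from satisfiable. A polynomial-time algorithm distinguishing these cases would solve $\GapSAT$ in time $2^{O(w)}=2^{O(m/(\log m)^a)}$. This contradicts Theorem~\ref{thm:pcp}.
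\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
For the first item, round $k$ up to a power of two and take $q=\Theta(m^{1/6})$. Then $m/q^5\to\infty$, so~\eqref{eq:conditions} holds for large $m$ with $w=O(m^{5/6}\log m)$. The channel has a description of length $N=2^{O(w)}$. An algorithm with the stated running time would solve $\GapSAT$ in time $2^{O(w^{7/6})}=2^{O(m^{35/36}(\log m)^{7/6})}$, contradicting Theorem~\ref{thm:pcp}.

For the second item, take $\gamma,\Delta,\xi$ from Gap-ETH. Let $k=1$, let $q$ be a constant, and let $w=\lceil300(m/q)\log q\rceil$. The reduction followed by an algorithm running in time $O(N^p)$ takes time $2^{O((p+1)w)}\poly(m)$, where the constant in the exponent does not depend on $q$. We fix $q$ so large that this is $O(2^{\xi m})$. For $\varepsilon=2^{-\beta w}$, the first condition in~\eqref{eq:conditions} reads $\ln150+2\beta w\ln2\leq\theta^2m/q^5$. It holds for all large $m$ when $\beta>0$ is small enough.
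\end{proof}

\begin{remark}
The product form of~\eqref{eq:tradeoff} comes from sharing the entropy of Lemma~\ref{lem:subsets} among $2k$ keys, each of which needs about $\log(k/\varepsilon)$ bits. We do not know whether $k$ and $\log(1/\varepsilon)$ can both be as large as $w/\poly(\log w)$ while the transmission stays exact.
\end{remark}

\section{Hardness for quantum-classical channels}\label{sec:qc}

The decoder of Lemma~\ref{lem:completeness} measures each key qubit in a basis that depends on the satisfying assignment. A basis chosen without knowing the assignment still reveals each bit of the pad with a constant bias, and this is enough for classical messages.

\begin{proof}[Proof of Theorem~\ref{thm:qc}]
We run the reduction in the proof of Theorem~\ref{thm:main} with
\begin{equation*}
k(w)=\max\Bigl\{1,\Bigl\lfloor\frac{w}{(\log w)^c\log(1/\varepsilon)}\Bigr\rfloor\Bigr\}.
\end{equation*}
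Let $\Phi$ be the resulting channel, which has $k'\geq k(w)$ message qubits. We compose it with the following measurement. For each $i\in[k']$, the qubit $G_{2i-1}$ is measured in the eigenbasis of $X$ or of $Z$, chosen uniformly and independently, and this choice is recorded. All other qubits are measured in the computational basis. The composition $\Phi'$ is a quantum-classical channel whose Choi matrix is rational and computable in time $2^{O(w)}$.

If the formula is $\gamma$-far from satisfiable, then $\eta_{\tr}(\Phi')\leq\varepsilon$ and $C(\Phi')\leq\varepsilon$, by Proposition~\ref{prop:useless} and data processing.

If it is satisfiable, we use the encoder of Lemma~\ref{lem:completeness} on a computational basis state $z\in\{0,1\}^{k'}$. We condition on the labelling and the records, which are independent of $z$. Let $a_i$ be the bit $a$ of~\eqref{eq:lock} for the $i$-th message qubit. Measuring $M_i$ gives $z_i\oplus a_i$. The real vector $u_{2i-1}$ of~\eqref{eq:key} has a Bloch vector $(n_X,0,n_Z)$ with $n_X^2+n_Z^2=1$, which the receiver knows. Conjugation by $Y$ reverses this vector. From the outcome on $G_{2i-1}$, the receiver can therefore guess $a_i$, and hence $z_i$, with probability
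\begin{equation*}
\frac12+\frac{|n_X|+|n_Z|}4\geq\frac34 .
\end{equation*}
Under the conditioning, the errors are independent of one another and of $z$. We obtain $k'$ independent binary symmetric channels with error probability at most $1/4$. Each of them carries more than $1/6$ of a bit for uniform inputs, so $C(\Phi')\geq k'/6$. Furthermore, by Hoeffding's inequality, a majority vote tells $z=0\cdots0$ from $z=1\cdots1$ with error at most $e^{-k'/8}$, so $\eta_{\tr}(\Phi')\geq1-2e^{-k'/8}$. For large $w$, these bounds put $\Phi'$ in the first case of the theorem. We conclude with Theorem~\ref{thm:pcp} as before.
\end{proof}

\section{Consequences for approximation and for computable bounds}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:inapprox}]
Write $\lambda=w/(\log w)^c$. We may assume $\delta\leq1/2$. In each case, an approximation algorithm would separate the two cases of Theorem~\ref{thm:main} for large $w$, by Proposition~\ref{prop:useless}.

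For the additive statement in the first item, take $k=1$ and $\varepsilon=\delta$. The estimate of $\eta_{\tr}$ is at least $\frac12+\delta$ in the first case and at most $\frac12$ in the second. For the multiplicative statements in the first and third items, take $k=1$ and $\varepsilon=2^{-\lambda}$. The estimate is at least $2\varepsilon$ in the first case and at most $\varepsilon$ in the second. For the second item, take $k=\lceil\log\ell\rceil$ and $\varepsilon=\delta$. Then $\psucc(\Phi,\ell)$ is either equal to $1$ or at most $\frac1\ell+\frac\delta2$. For the additive statement in the third item, take $k=\lfloor\lambda\rfloor$ and $\varepsilon=1/2$. Then $f(\Phi)$ is either at least $\lfloor\lambda\rfloor$ or at most $1/2$, and the difference exceeds $2\lambda/\log w$.
\end{proof}

Delsol \emph{et al.}~\cite{DFKR} deduce from their results that efficiently computable upper bounds on $\eta_{\tr}$ cannot always be tight, unless $\texttt{P}=\NP$. Under ETH, every such bound is almost trivial on some channel that forgets almost everything.

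\begin{corollary}\label{cor:bounds}
Assume ETH. Let $B$ be a function on channels such that $B(\Phi)\geq\eta_{\tr}(\Phi)$, and suppose that $B$ can be evaluated in polynomial time within any fixed additive error. Then, for every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-useless unital channel $\Phi$ with $B(\Phi)\geq1-\varepsilon$.
\end{corollary}

\begin{proof}
Otherwise $B(\Phi)<1-\varepsilon$ for all $\varepsilon$-useless unital channels, while $B(\Phi)\geq1$ for all channels that transmit a qubit perfectly. Evaluating $B$ within $\varepsilon/3$ would contradict Theorem~\ref{thm:main} with $k=1$.
\end{proof}

This applies to the bound given by the quantum Doeblin coefficient~\cite{Hirche}. It also applies to every fixed level of the hierarchy in~\cite{DFKR}, with or without positive partial transpose constraints.

\begin{thebibliography}{99}

\bibitem{ABDFS}
S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor.
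The power of unentanglement.
\emph{Theory of Computing}, 5:1--42, 2009.

\bibitem{ABI}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{Journal of Algorithms}, 7(4):567--583, 1986.

\bibitem{AMS}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{Journal of Computer and System Sciences}, 58(1):137--147, 1999.

\bibitem{AMTW}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf.
Private quantum channels.
In \emph{Proceedings of FOCS}, pages 547--553, 2000.

\bibitem{AHR}
P.~Anderson, S.~B.~Hopkins, and A.~Rajaraman.
A simple algorithm for best separable state.
arXiv:2608.10147, 2026.

\bibitem{BF}
S.~Barman and O.~Fawzi.
Algorithmic aspects of optimal channel coding.
\emph{IEEE Transactions on Information Theory}, 64(2):1038--1045, 2018.

\bibitem{BS}
S.~Beigi and P.~W.~Shor.
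On the complexity of computing zero-error and Holevo capacity of quantum channels.
arXiv:0709.2090, 2007.

\bibitem{BBFS}
M.~Berta, F.~Borderi, O.~Fawzi, and V.~B.~Scholz.
Semidefinite programming hierarchies for constrained bilinear optimization.
\emph{Mathematical Programming}, 194:781--829, 2022.

\bibitem{BMZ}
A.~Bhattacharyya, A.~Mehta, and Y.~Zhao.
On the undecidability of quantum channel capacities.
arXiv:2601.22471, 2026.

\bibitem{BT}
H.~Blier and A.~Tapp.
A quantum characterization of NP.
\emph{Computational Complexity}, 21:499--510, 2012.

\bibitem{DFKR}
I.~Delsol, O.~Fawzi, J.~Kochanowski, and A.~Ramachandran.
Computational aspects of the trace norm contraction coefficient.
\emph{IEEE Transactions on Information Theory}, 2026. arXiv:2507.16737.

\bibitem{Dinur}
I.~Dinur.
The PCP theorem by gap amplification.
\emph{Journal of the ACM}, 54(3):12, 2007.

\bibitem{DinurGap}
I.~Dinur.
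Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
ECCC Report TR16-128, 2016.

\bibitem{Fukuda}
M.~Fukuda.
Simplification of additivity conjecture in quantum information theory.
\emph{Quantum Information Processing}, 6:179--186, 2007.

\bibitem{GHNW}
I.~George, C.~Hirche, T.~Nuradha, and M.~M.~Wilde.
Quantum Doeblin coefficients: interpretations and applications.
arXiv:2503.22823, 2025.

\bibitem{HM}
A.~W.~Harrow and A.~Montanaro.
Testing product states, quantum Merlin-Arthur games and tensor optimization.
\emph{Journal of the ACM}, 60(1):3, 2013.

\bibitem{Hirche}
C.~Hirche.
Quantum Doeblin coefficients: a simple upper bound on contraction coefficients.
In \emph{Proceedings of ISIT}, 2024.

\bibitem{Holevo}
A.~S.~Holevo.
The capacity of the quantum channel with general signal states.
\emph{IEEE Transactions on Information Theory}, 44(1):269--273, 1998.

\bibitem{HOW}
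M.~Horodecki, J.~Oppenheim, and A.~Winter.
Quantum state merging and negative information.
\emph{Communications in Mathematical Physics}, 269:107--136, 2007.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{MR}
P.~Manurangsi and P.~Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs.
In \emph{Proceedings of ICALP}, 2017.

\bibitem{Marginal}
A marginal bound on entanglement cost and classical capacity.
arXiv:2612.24962, 2026.

\bibitem{OB}
A.~Oufkir and M.~Berta.
Quantum channel coding: approximation algorithms and strong converse exponents.
arXiv:2410.21124, 2024.

\bibitem{PY}
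C.~H.~Papadimitriou and M.~Yannakakis.
Optimization, approximation, and complexity classes.
\emph{Journal of Computer and System Sciences}, 43(3):425--440, 1991.

\bibitem{Ruskai}
M.~B.~Ruskai.
Beyond strong subadditivity? Improved bounds on the contraction of generalized relative entropy.
\emph{Reviews in Mathematical Physics}, 6:1147--1161, 1994.

\bibitem{SW}
B.~Schumacher and M.~D.~Westmoreland.
Sending classical information via noisy quantum channels.
\emph{Physical Review A}, 56(1):131--138, 1997.

\bibitem{ShorEB}
P.~W.~Shor.
Additivity of the classical capacity of entanglement-breaking quantum channels.
\emph{Journal of Mathematical Physics}, 43:4334--4340, 2002.

\bibitem{ShorEq}
P.~W.~Shor.
Equivalence of additivity questions in quantum information theory.
\emph{Communications in Mathematical Physics}, 246:453--472, 2004.

\bibitem{SS}
G.~Smith and J.~A.~Smolin.
Extensive nonadditivity of privacy.
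\emph{Physical Review Letters}, 103:120503, 2009.

\bibitem{TT}
H.~Ta and H.~A.~Tran.
A sum-of-squares hierarchy with quadratic convergence for quantum channel coding.
arXiv:2609.09629, 2026.

\bibitem{Xiao}
M.~Xiao.
The uncomputability of quantum capacity.
arXiv:2612.19998, 2026.

\end{thebibliography}

\appendix

\section{Details on the reduction for Proposition~\ref{prop:reduction}}\label{app:details}

We check that the Choi matrix of $\Phi$ is rational and can be computed exactly in time $2^{O(w)}\poly(m)$, with an absolute constant in the exponent.

The conditions in Definition~\ref{def:W} are linear equations with coefficients in $\{0,\pm1\}$. For a block, they are the equations defining $V$. For a clause, they say that contraction with $\bigotimes(e_0+\sigma e_i)$ gives zero. There are $2^{2rL}\leq2^w$ unknowns and at most $(L+m)2^{O(w)}$ equations. Exact Gaussian elimination takes polynomial time in the size of this system, and yields a rational matrix $\Theta$ whose columns form a basis of $W$. Then $P_W=\Theta(\Theta^T\Theta)^{-1}\Theta^T$ is rational, and so is the matrix of Step~1 of Definition~\ref{def:Psi}, namely of the map
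\begin{equation*}
A\mapsto P_WAP_W+\tr\bigl((I-P_W)A\bigr)\frac{P_W}{\dim W}.
\end{equation*}

All other operations are partial traces, measurements in the computational basis, conjugations by Pauli operators or by the integer matrices $R_y$, and averages over sets whose size is a power of two. In the basis of matrix units, their matrices have dyadic rational entries. They act on $O(w)$ qubits and involve $2^{O(w)}$ classical choices, which can be enumerated. The finite fields in Lemma~\ref{lem:sketch} have $2^{O(w)}$ elements and can be constructed by exhaustive search. Multiplying these matrices gives the matrix of $\Phi$, and hence its Choi matrix, within the stated time.

A rational Choi matrix can be converted in polynomial time into Kraus operators with algebraic entries, as in the proof of the first hardness theorem of~\cite{DFKR}. Our results therefore also hold in the input model of that paper.

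\end{document}
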